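# The Resolution Limit for Change Points in a Derivative

Claude

*Autonomous unpublished manuscript*

We study a random design regression curve whose $\nu$th derivative, $\nu\ge1$, jumps at several points that may be arbitrarily close together. The rest of the curve has known Hölder smoothness $s>\nu$, and the noise has finite variance. Suppose first that there are at most $q$ change points, with jumps that are bounded away from zero and cannot cancel. The minimax rate for locating them is then $n^{-(s-\nu+J)/(J(2s+1))}$, where $J=\min(2q-1,\nu+\frac12)$. From $q\ge\nu/2+1$ on, this is the rate $n^{-1/(2\nu+1)}$ that Grégoire and Hamrouni conjectured for a single change point. We next allow an unknown and unrestricted number of bounded jumps of either sign. For every configuration that is resolved with a logarithmic margin, we find the optimal order of accuracy at each change point and attain it with one estimator. It depends only on the size of the jump and on the distances to its $\lceil\nu/2\rceil$ nearest neighbours. A companion formula gives a sufficient condition for recovering the number of change points, which is necessary up to a logarithmic factor when the jumps have one sign. The lower bounds are for Gaussian noise.

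*AMS subject classifications:* 62G08; 62G05; 62G20; 62C20.

*Key words and phrases:* nonparametric regression; change points; local polynomial regression; minimax rates; super-resolution; divided differences.

## 1. INTRODUCTION

This paper deals with several change points in a derivative of a regression function. Changes of slope or curvature occur in econometrics, growth studies and signal processing, and nothing forces them to be far apart. One would like to know how close they can be before they can no longer be counted or located, and what the presence of a neighbour costs.

The observations are independent copies of a pair $(X,Y)$ with $Y=m(X)+\sigma(X)\varepsilon$ and

$$m(x)=m_0(x)+\sum_{i=1}^q\gamma_i\,\frac{(x-\tau_i)_+^\nu}{\nu!}.\tag{1}$$

The function $m_0$ is unknown and has Hölder smoothness $s>\nu$. We call the change points $\tau_i$ *knots*.

Grégoire and Hamrouni [9] treat one jump in the function itself, by comparing left and right local linear fits, and give the rate $n^{-1}$ for its location. Their Section 4 proposes two extensions. For one jump in the $\nu$th derivative they conjecture the rate $n^{-1/(2\nu+1)}$. For several jumps they suggest deleting a neighbourhood of each one found, which presupposes that the jumps are more than a bandwidth apart. We shall see that the two questions belong together.

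Three lines of earlier work are relevant. The first concerns one change point. Raimondo [13] showed that $n^{-1/(2\nu+1)}$ is the minimax rate when little is assumed about the smooth part. Goldenshluger, Tsybakov and Zeevi [8] showed, in white noise, that further smoothness improves the exponent to $(s-\nu+1)/(2s+1)$ in our notation. Kernel estimators for regression are given in [2, 15].

The second concerns many change points and no smooth part. Verzelen *et al.* [14] describe the piecewise constant case through an energy attached to each change point. Piecewise polynomials, without continuity constraints, are treated in [7, 17]. In our notation those papers require $n\gamma^2\Delta^{2\nu+1}$ to exceed a logarithm, where $\Delta$ is the spacing, and they locate the changes to within $(\log n/(n\gamma^2))^{1/(2\nu+1)}$.

The third concerns point masses seen through a smooth kernel. For mixtures with $q$ components the minimax rate is $n^{-1/(4q-2)}$ (Heinrich and Kahn [10]; see also Wu and Yang [16]). For band-limited data, the errors in a cluster are determined by Batenkov, Goldman and Yomdin [1], and Liu and Zhang [11] show that counting is easier than locating. In these problems every additional point in a cluster makes the rate worse.

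Our first result requires no separation. For at most $q$ knots, with jumps that are bounded away from zero and cannot cancel, the minimax rate in Hausdorff distance is

$$r_n(J)=n^{-\frac{s-\nu+J}{J(2s+1)}},\qquad J=\min\Big(2q-1,\ \nu+\frac12\Big).\tag{2}$$

For $q=1$ this is the exponent of [8]. When $2q-1\le\nu$, the exponent tends to that of [10] as $s\to\infty$. When $q\ge\nu/2+1$ the deterioration stops, and the rate is $n^{-1/(2\nu+1)}$ for all $q$ and $s$. So the rate conjectured in [9] is the resolution limit for several knots, however smooth the rest of the curve is. We also find the minimax rate under any prescribed spacing up to $n^{-1/(2s+1)}$.

Our second result is about individual configurations. Truncate the distances from $\tau_i$ to the other knots at $h=n^{-1/(2s+1)}$. List them in increasing order, write each one four times, and pad the list with $h$. Let $\Pi_i(k)$ be the product of the first $k$ entries. Then the optimal order of accuracy at $\tau_i$ is

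$$\delta_i=\big(n\gamma_i^2\,\Pi_i(2\nu-1)\big)^{-1/2}.\tag{3}$$

This holds for any number of bounded jumps of either sign, provided every $\delta_j$ is smaller, by a large multiple of $\sqrt{\log n}$, than the truncated distance from $\tau_j$ to its nearest neighbour. One estimator attains (3) without knowing $q$, and there is a matching lower bound at every such configuration and every knot. Only $\lceil\nu/2\rceil$ neighbours enter the formula. In the same way $n\gamma_i^2\Pi_i(2\nu+1)$ governs the recovery of $q$, up to a logarithmic factor and with necessity proved for jumps of one sign. Throughout, $\nu$ and $s$ are known, and lower bounds are for Gaussian noise.

Several of our tools are borrowed. Choosing the simplest curve that passes multiscale tests follows [3, 5], and voting between subsamples is the median-of-means device [12]. Polynomial test functions and Gauss quadrature are used for mixtures in [16], and moment-preserving perturbations of a cluster appear in [1]. To these we add two arguments. A covering argument matches true and fitted knots however many there are, and a flow along divided differences gives the lower bound in an arbitrary geometry.

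Section 2 gives the assumptions and the local polynomial statistic. Section 3 defines the estimators and states the results. Section 4 contains examples and discusses the limits of the results, and Section 5 contains the proofs.

## 2. THE MODEL AND SOME PRELIMINARIES

We observe $n$ independent copies of $(X,Y)$. The error $\varepsilon$ is independent of $X$, with mean zero and variance one. Fix an integer $\nu\ge1$, a real $s>\nu$ and $\eta\in(0,1/8)$. Put $p=\lceil s\rceil-1\ge\nu$ and

$$[g]_s=\sup_{x\ne y}\frac{|g^{(p)}(x)-g^{(p)}(y)|}{|x-y|^{s-p}}.$$

A *configuration* is a measure $\mu$ with finitely many atoms $\tau_1<\dots<\tau_q$, of nonzero masses $\gamma_1,\dots,\gamma_q$. We write (1) as $m=m_0+S_\mu$. We assume the following.

(A1) The density $f$ of $X$ satisfies $0<f_0\le f\le f_1$ on $[0,1]$.

(A2) $[m_0]_s\le L$.

(A3) $0\le\sigma(x)\le\sigma_1$.

(A4) The knots of every configuration lie in $[\eta,1-\eta]$.

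For lower bounds we start from a model that also satisfies

(G) $\varepsilon$ is standard normal, $\sigma\ge\sigma_0>0$, $[m_0]_s\le L/2$, and the knots lie in $[2\eta,1-2\eta]$.

The letters $C,c$ denote positive constants that depend only on the fixed quantities in the assumptions, and $n$ is large in terms of these. Only in Theorem 3.1 and Corollary 3.1 may they depend on $q$.

Let $h=n^{-1/(2s+1)}$, so that $\sqrt n\,h^{s+1/2}=1$. The rate (2) is characterized by

$$n\,r_n(J)^{2J}\,h^{2\nu+1-2J}=1,\tag{4}$$

and $r_n(J)=o(h)$. Let $d_{i,l}$ be the minimum of $h$ and the distance from $\tau_i$ to its $l$th nearest other knot, with $d_{i,l}=h$ if there is no such knot. Define $\delta_i$ by (3), and put

$$\Pi_i(k)=\prod_{l=1}^kd_{i,\lceil l/4\rceil},\qquad E_i=n\gamma_i^2\,\Pi_i(2\nu+1),\qquad R_i=\Big(\frac{d_{i,1}}{\delta_i}\Big)^2 .$$

We call $E_i$ the *energy* of the knot and $R_i$ its *resolution*. Always $R_i\le E_i$.

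Fix a power of two $M\ge16$. A *window* is a subinterval of $[0,1]$ of length $a=2^{-j}$ whose endpoints are multiples of $a/M$. It is divided into $M$ equal *cells*. For $t\in[\eta,1-\eta]$ and $b\le\eta$, let $W(t,b)$ be a window with length in $(b/2,b]$ and centre nearest to $t$.

Take a subsample, a window $W$ and a candidate configuration $\mu'$. Form the vector of residuals $Y-S_{\mu'}(X)$ at the design points in $W$. Let $H_0$ be the orthogonal projection on polynomials of degree at most $p$. Let $H_1$ be the projection on functions that are such polynomials on each cell. Our basic statistic is the Euclidean norm

$$T_W(\mu')=\big\|(H_1-H_0)\big(Y-S_{\mu'}(X)\big)\big\|.$$

Its square is the drop in the residual sum of squares when one local polynomial fit is replaced by a separate fit on each cell. It is a version with several cells of the comparison between left and right fits in [9].

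## 3. THE MAIN RESULTS

We begin with a bounded number of knots. Fix $q\ge1$ and $\gamma_0>0$, and let $\Delta=\Delta_n\in[0,h]$. Let $\mathcal M(q,\Delta)$ consist of the configurations with between $1$ and $q$ knots, at mutual distances at least $\Delta$, such that

$$|\mu(I)|\ge\gamma_0\quad\text{for every interval $I$ that contains a knot.}\tag{5}$$

Jumps of one sign and of size at least $\gamma_0$ satisfy (5). Some such condition is needed, since two opposite jumps are invisible when they are close enough. With $J$ as in (2), write $r_n=r_n(J)$ and

$$\rho_n=\begin{cases}r_n,&\Delta\le r_n,\\ \Delta\,(r_n/\Delta)^J,&\Delta>r_n.\end{cases}$$

Take $M>8q$. Put $a_*=h$ if $2q-1\le\nu$, and $a_*=\max(r_n,\Delta)$ otherwise. For a window $W$ of length $a\in[a_*/4,\,1/\log n]$ define the weight

$$w_W(\mu')=\Big(\frac a{a_*}\Big)^{1/4}\Big(1+\frac{\operatorname{dist}(W,\operatorname{supp}\mu')}a\Big)+\sqrt n\,a^{s+1/2}.$$

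Using the whole sample, let $\Lambda(\mu')=\max_W T_W(\mu')/w_W(\mu')$. Let $\hat\mu$ minimize $\Lambda$ over $\mathcal M(q,\Delta)$ to within $1$. The weights depend on the candidate, and this is what removes logarithmic factors from the rate. We write $d_H$ for the Hausdorff distance between two sets of knots.

**THEOREM 3.1.** *The suprema below are over $[m_0]_s\le L$ and $\mu\in\mathcal M(q,\Delta)$.*

(a) *Under* (A1)–(A4),
$$\lim_{x\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P\big[d_H(\hat\mu,\mu)>x\rho_n\big]=0 .$$

(b) *If also $\varepsilon$ is standard normal and $\sigma\ge\sigma_0>0$, then every estimator $\check\mu$ satisfies*
$$\sup\ \mathbb P\big[d_H(\check\mu,\mu)\ge c\rho_n\big]\ge1/4 .$$

We now remove all restrictions on the number and the signs of the jumps. Take $M>4(\nu+1)$ and proceed in two steps.

*Step 1.* Divide the first half of the sample into $K=\lceil6\log n\rceil$ groups of equal size. Call $\mu'$ *admissible* if, for each window of length in $[n^{-1/2},h]$, more than half of the groups give $T_W(\mu')<\kappa$. Here $\kappa$ is a large constant depending on $\nu,s,L,f_1,\sigma_1$. Let $\hat q$ be the least number of knots of an admissible configuration, and let $\tilde\mu$ be an admissible configuration with $\hat q$ knots. If there is none, put $\hat q=0$.

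*Step 2.* For $i\le\hat q$ let $W_i=W(\tilde\tau_i,\tilde d_{i,\lceil\nu/2\rceil}/2)$, where the tildes refer to $\tilde\mu$. Compute $T_{W_i}$ from the second half of the sample. Minimize it to within $1$ over the admissible configurations with $\hat q$ knots. Let $\hat\tau_i$ and $\hat\gamma_i$ be the $i$th knot and jump of this minimizer.

The strict inequalities and the tolerances allow all choices to be made in a fixed countable dense set of configurations, so the estimators can be taken measurable.

**THEOREM 3.2.** *Assume* (A1)–(A4) *and $|\gamma_i|\le\Gamma$ for all $i$, with $\Gamma$ fixed and $q\ge0$ arbitrary. There are a constant $A$ and an event $\Omega_n$ of probability at least $1-C/n$ with the following properties.*

(a) *On $\Omega_n$ we have $\hat q\le q$. If $E_j\ge A\log n$ for all $j$, then $\hat q=q$ on $\Omega_n$.*

(b) *If $R_j\ge A\log n$ for all $j$, then for every $i$*
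$$\mathbb E\big[(\hat\tau_i-\tau_i)^2\,\mathbb I_{\Omega_n}\big]\le C\delta_i^2,\qquad \mathbb E\big[(\hat\gamma_i-\gamma_i)^2\,\mathbb I_{\Omega_n}\big]\le C\gamma_i^2/R_i .$$

The next theorem gives the lower bounds, one configuration at a time. Call two models *confusable* if both satisfy (A1)–(A4) with the same $f$, $\sigma$ and noise law, and the laws of their samples are at total variation distance at most $1/2$.

**THEOREM 3.3.** *Consider a model that satisfies* (A1)–(A4) *and* (G).

(a) *Suppose that $R_j\ge1$ for all $j$. For every $i$ there is a confusable model with $q$ knots such that*
$$|\tau_j'-\tau_j|\le\frac{d_{j,1}}{100},\quad|\gamma_j'-\gamma_j|\le\frac{|\gamma_j|}{100}\quad\text{for all }j,\qquad\text{and}\qquad|\tau_i'-\tau_i|\ge c\,\delta_i .$$
*If $i\in\{1,q\}$ and $d_{i,1}<h$, then also $|\gamma_i'-\gamma_i|\ge c|\gamma_i|R_i^{-1/2}$.*

(b) *Suppose that the jumps have one sign and that $E_i\le c$ for some $i$. Then there is a confusable model with $q-1$ knots, whose jumps have that same sign.*

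In (a), the quantities $\delta_j$ and $R_j$ of the two models agree up to constant factors. Under one of the two models, any estimator of $\tau_i$ errs by at least $c\delta_i/2$ with probability at least $1/4$. So the order $\delta_i$ in Theorem 3.2 cannot be improved, even by an estimator designed for these two models alone.

*Proof of Theorem* 3.1(b). Let $\Delta'=\max(\Delta,Br_n)$ with $B$ a large constant. Take $m_0=0$ and $q$ jumps of size $2\gamma_0$, centred at $1/2$ and with spacing $2\Delta'$. Then $d_{i,l}\asymp\Delta'$ for $l<q$, and $d_{i,l}=h$ for $l\ge q$. Since $2J-2=\min(4(q-1),2\nu-1)$, identity (4) gives

$$\delta_i\asymp\Delta'(r_n/\Delta')^J,\qquad R_i\ge c(\Delta'/r_n)^{2J},$$

with constants free of $B$. Choose $B$ so that $R_i\ge1$. The model supplied by Theorem 3.3(a) belongs to $\mathcal M(q,\Delta)$. Its Hausdorff distance from the first model is at least $c\delta_i\ge c\rho_n$. ∎

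**COROLLARY 3.1.** *Assume* (A1)–(A4), *with a fixed number $q\ge2$ of jumps satisfying $\gamma_0\le|\gamma_i|\le\Gamma$. Put $J'=\min(2q-2,\nu+\frac12)$.*

(a) *If all spacings exceed $C(\log n)^{1/(2J')}r_n(J')$, then $\mathbb P[\hat q=q]\to1$.*

(b) *If* (G) *holds, the jumps have one sign and $\tau_q-\tau_1\le c\,r_n(J')$, then the model is confusable with one that has $q-1$ knots.*

*Proof of Corollary* 3.1. Let $d\le h$. If all spacings are at least $d$, then $\Pi_i(2\nu+1)\ge d^{2J'}h^{2\nu+1-2J'}$. The reverse inequality holds if $\tau_q-\tau_1\le d$. Apply (4) and Theorems 3.2(a) and 3.3(b). ∎

## 4. EXAMPLES: EXTENSIONS AND RELATED ISSUES

*Examples.* Table I spells out the local formulas, with $d_l=d_{i,l}$. Table II gives the exponent of $1/n$ in the minimax rate without separation.

**TABLE I**

| $\nu$ | $1/(n\gamma_i^2\delta_i^2)$ | $R_i/(n\gamma_i^2)$ | $E_i/(n\gamma_i^2)$ |
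|---|---|---|---|
| 1 | $d_1$ | $d_1^3$ | $d_1^3$ |
| 2 | $d_1^3$ | $d_1^5$ | $d_1^4d_2$ |
| 3 | $d_1^4d_2$ | $d_1^6d_2$ | $d_1^4d_2^3$ |
| 4 | $d_1^4d_2^3$ | $d_1^6d_2^3$ | $d_1^4d_2^4d_3$ |

**TABLE II**

| $\nu$ | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
| 1 | $s/(2s+1)$ | $1/3$ | $1/3$ |
| 2 | $(s-1)/(2s+1)$ | $1/5$ | $1/5$ |
| 3 | $(s-2)/(2s+1)$ | $s/(6s+3)$ | $1/7$ |

Take two cubic knots with positive jumps of order one, and $s=4$. The bandwidth is $h=n^{-1/9}$. Up to logarithms, the condition $n\Delta^{2\nu+1}\gg1$ asks for a spacing of $n^{-1/7}$. Yet the two knots can be located separately down to the spacing $n^{-4/27}$, and counted down to $n^{-1/6}$. More generally, counting is possible at polynomially smaller spacings than locating whenever $2\le q\le\nu/2+1$.

*Why the rate stops deteriorating.* The polynomials on the two sides of a cluster differ by $\int(x-z)^\nu d\mu(z)/\nu!$, the integral being over the cluster. Left and right fits therefore see exactly its moments of orders $0,\dots,\nu$. A cluster of $q$ knots has $2q$ parameters. If $2q\le\nu+1$, they can be recovered from these moments, which are estimated at the bandwidth $h$. Otherwise a cluster of width $d$ can be deformed without changing the curve outside it. The deformation has squared $L^2$ norm of order $d^{2\nu+1}$, and this is comparable with $1/n$ at $d=n^{-1/(2\nu+1)}$.

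*Limits of the results.* We determine orders of magnitude, not constants. The logarithmic margin in Theorem 3.2 is not claimed to be sharp. The bound for the jump sizes is shown to be optimal only in the case stated in Theorem 3.3(a). When some knots are unresolved, we have the minimax result of Theorem 3.1 but no formula for individual configurations. The estimators use $\nu$ and $s$, and we give no fast algorithm for them. Finally, we do not analyse the particular estimator proposed in [9].

## 5. PROOFS OF THE THEOREMS

We start with a lemma on the statistic $T_W$. Call a subsample of size $n'$ *regular* if every interval $I\subset[0,1]$ of length at least $n^{-2/3}$ contains between $f_0n'|I|/4$ and $3f_1n'|I|$ of its design points. Suppose $n'\ge n/(20\log n)$. Chernoff's inequality, applied to a grid of mesh about $n^{-2/3}/4$, shows that the subsample is regular with probability at least $1-n^{-2}$.

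**LEMMA 5.1.** *Consider a regular subsample of size $n'$.*

(a) *For a window of length $a\ge n^{-1/2}$, the true configuration satisfies $T_W(\mu)\le C\sqrt{n'}\,a^{s+1/2}+U_W$, where the second moment of $U_W$ given the design is at most $C$.*

(b) *Let $\mu_1,\mu_2$ be configurations and $\lambda=\mu_1-\mu_2$. Let $t\in[\eta,1-\eta]$ and $2n^{-1/2}\le b\le\eta$, and suppose that $\lambda$ has fewer than $M/4$ atoms in $(t-b,t+b)$. With $W=W(t,b)$, put*
$$\theta=\frac{T_W(\mu_1)+T_W(\mu_2)}{\sqrt{n'}\,b^{\nu+1/2}} .$$
*There is an interval $G$, with $[t-b/16,t+b/16]\subset G\subset(t-b,t+b)$, such that every polynomial $P$ of degree at most $\nu$ satisfies*
$$\Big|\int_GP\,d\lambda\Big|\le C\theta\sup_{|x-t|\le b}|P(x)| .\tag{6}$$

(c) *Suppose in addition that $t$ is a knot of $\mu_1$ with jump $\gamma$. List as $z_1,\dots,z_k$ the other knots of $\mu_1$, and all knots of $\mu_2$, that lie in $(t-b,t+b)$. If $k\le\nu$, then*
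$$|\gamma|\prod_{l=1}^k\frac{|t-z_l|}b\le C\theta .\tag{7}$$

*Proof of Lemma* 5.1. (a) The matrix $H_1-H_0$ is an orthogonal projection of rank at most $M(p+1)$. It annihilates the Taylor polynomial of $m_0$, and the Taylor remainder is at most $La^s$ on $W$. Take for $U_W$ the norm of the projected noise.

(b) Let $a$ be the length of $W$, let $D=S_{\mu_1}-S_{\mu_2}$, and put $T=T_W(\mu_1)+T_W(\mu_2)$. Then $\|(H_1-H_0)D\|\le T$.

The first quarter and the last quarter of $W$ each contain a cell with no atom of $\lambda$ in its interior. Let $G$ be the closed interval between these two cells. It contains the middle half of $W$, which gives the stated inclusions.

On the two cells, $D$ coincides with polynomials $D_-$ and $D_+$, so that $H_1D=D$ there. Let $P_0$ be a polynomial representing $H_0D$. Then $D_\pm-P_0$ has Euclidean norm at most $T$ over the design points of its cell.

Divide that cell into $2p+1$ equal parts. Each part contains at least $cn'a$ design points, hence one at which $|D_\pm-P_0|\le CT/\sqrt{n'a}$. Lagrange interpolation at such points in alternate parts extends this bound to all of $W$. Consequently

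$$\sup_{x\in W}\Big|\int_G\frac{(x-z)^\nu}{\nu!}\,d\lambda(z)\Big|=\sup_W|D_+-D_-|\le\frac{CT}{\sqrt{n'a}} .$$

Comparing the coefficients of the powers of $x-t$, we get $|\int_G(z-t)^l\,d\lambda(z)|\le C\theta b^l$ for $0\le l\le\nu$. This implies (6).

(c) There is nothing to prove if some $z_l$ equals $t$. Otherwise apply (6) to $P(x)=\prod_l(x-z_l)/b$. ∎

### 5.1. Proof of Theorem 3.1(a)

Work given a regular design. At each scale $a$,

$$\sum_W\big(1+\operatorname{dist}(W,\operatorname{supp}\mu)/a\big)^{-2}\le C .$$

Summing over the dyadic scales gives $\sum_Ww_W(\mu)^{-2}\le C$. By Lemma 5.1(a), $\Lambda(\mu)$ therefore has a bounded second moment.

Fix $y\ge1$ and suppose that $\Lambda(\mu)\le y$, so that $\Lambda(\hat\mu)\le y+1$. It suffices to prove that $d:=d_H(\hat\mu,\mu)\le C_y\rho_n$ for large $n$.

Assume $d>0$. Name the two configurations $\mu_1$ and $\mu_2$ so that some knot $t$ of $\mu_1$ is at distance exactly $d$ from the knots of $\mu_2$. Their difference $\lambda$ has at most $2q<M/4$ atoms. For $a_*/2\le b\le1/\log n$, the quantity $\theta$ of Lemma 5.1 satisfies

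$$\theta\le C_y\,\frac{(b/a_*)^{1/4}(1+d/b)}{\sqrt n\,b^{\nu+1/2}}+C_y\,b^{s-\nu}.\tag{8}$$

*A first bound.* Suppose $d\ge a_*$ and take $b=\min(d,1/\log n)$. The interval $G$ contains $t$ and no knot of $\mu_2$. So (5) and (6), with $P=1$, give $\gamma_0\le C\theta$. The last term of (8) tends to zero, and hence

$$\sqrt n\,b^{\nu+1/2}\le C_y(b/a_*)^{1/4}\,d/b .$$

Since $a_*\ge n^{-1/3}$, this is impossible for $b=1/\log n$. Thus $b=d$ and

$$(d/a_*)^{\nu+1/4}\,\sqrt n\,a_*^{\nu+1/2}\le C_y .$$

If $2q-1>\nu$, then $\sqrt n\,a_*^{\nu+1/2}\ge1$, and we conclude that $d\le C_y\max(r_n,\Delta)$. If $2q-1\le\nu$, then $\sqrt n\,a_*^{\nu+1/2}=h^{\nu-s}\to\infty$, and we conclude that $d<h$ for large $n$.

*The case $2q-1\le\nu$.* Take $b=h$. By (8) and (4),

$$\theta\le C_yh^{s-\nu}=C_y(r_n/h)^J .$$

Put $u=d/(16q)$. One of the $q$ sets $\{lu<|x-t|<(l+1)u\}$, $0\le l<q$, contains no knot of $\mu_1$. For that $l$, choose a smooth function $\varphi$ equal to $1$ for $|x-t|\le lu$ and to $0$ for $|x-t|\ge(l+1)u$, with $|\varphi^{(j)}|\le Cd^{-j}$ for $j\le\nu$. It is supported in $G$, and $|\int\varphi\,d\lambda|\ge\gamma_0$ by (5).

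Let $P$ be the interpolation polynomial of $\varphi$ at the atoms of $\lambda$ in $G$. Its degree is at most $2q-1=J\le\nu$. Newton's formula gives $|P|\le C(h/d)^J$ on $[t-h,t+h]$. So (6) yields $\gamma_0\le C_y(r_n/d)^J$, that is, $d\le C_yr_n$.

In both cases we now have $d\le C_y\max(r_n,\Delta)$. This proves the result when $\Delta\le r_n$.

*The case $\Delta>r_n$.* The other knots of $\mu_1$ are at distance at least $\Delta$ from $t$. The knots of $\mu_2$ are at distance at least $d$, and at most one of them is closer than $\Delta/2$.

If $2q-1>\nu$, apply (7) with $b=\Delta/2$, so that $k\le1$. By (8), $\theta\le C_y(r_n/\Delta)^J$. If $2q-1\le\nu$, apply (7) with $b=h$, so that $k\le J$. The product in (7) is then at least $c\,(\min(d,\Delta)/h)(\Delta/h)^{J-1}$. Either way,

$$\min(d/\Delta,1)\le C_y(r_n/\Delta)^J .$$

Since $d/\Delta\le C_y$, it follows that $d\le C_y\rho_n$. ∎

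### 5.2. Proof of Theorem 3.2

A candidate can escape inequality (7) at one knot by placing many of its own knots nearby. The next lemma shows that it cannot do so everywhere. Write $B(t,r)=[t-r,t+r]$.

**LEMMA 5.2.** *Let $U\ne\emptyset$ and $U'$ be finite subsets of the line with $\#U'\le\#U-e$, where $e\in\{0,1\}$. There is $t\in U$ such that*
$$\#\big(U'\cap B(t,r)\big)\le\#\big(U\cap B(t,3r)\big)-e\qquad\text{for all }r\ge0 .$$

*Proof of Lemma* 5.2. Otherwise each $t\in U$ has a radius $r_t$ with

$$\#(U'\cap B(t,r_t))\ge\#(U\cap B(t,3r_t))+1-e .$$

Select intervals $B(t,r_t)$ greedily, in decreasing order of radius, keeping them disjoint. Their threefold enlargements cover $U$. Summing over the selected intervals gives $\#U'\ge\#U+1-e$, a contradiction. ∎

*The good event.* Let $\Omega_n$ be the event that all groups and the second half of the sample are regular, and that $\mu$ is admissible. Given regular designs, Lemma 5.1(a) lets us choose $\kappa$ so that each group has $T_W(\mu)\ge\kappa$ with probability at most $1/8$. By Hoeffding's inequality, $\mu$ fails the vote at a given window with probability at most $e^{-9K/32}\le n^{-3/2}$. There are at most $2Mn^{1/2}$ windows. Hence $\mathbb P[\Omega_n]\ge1-C/n$.

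From now on we work on $\Omega_n$, where clearly $\hat q\le q$. We may assume $q\ge1$ and $E_j\ge A\log n\ge1$ for all $j$. Since $E_j\le n\Gamma^2d_{j,1}^3$, we have $d_{j,1}\ge cn^{-1/3}$.

Let $\mu'$ be admissible. For each window there is a group in which $T_W(\mu)$ and $T_W(\mu')$ are both below $\kappa$, because two majorities intersect.

Fix $i$. Let $a_1\le a_2\le\cdots$ be the distances from $\tau_i$ to the other knots of $\mu$ and to all knots of $\mu'$, truncated at $h$ and padded with $h$. Suppose $a_{\nu+1}\ge2n^{-1/2}$. Applying (7) in a suitable group, with $b=a_{\nu+1}$, gives

$$|\gamma_i|\,a_1\cdots a_\nu\,a_{\nu+1}^{1/2}\le C\sqrt{\frac{\log n}n} .\tag{9}$$

We shall also use the identity

$$\Pi_i(2k+1)^{1/2}=d_{i,\lceil(k+1)/2\rceil}^{1/2}\ \prod_{l=1}^kd_{i,\lceil l/2\rceil},\qquad k\ge0 .\tag{10}$$

*Counting.* Suppose that $\mu'$ has fewer than $q$ knots. Apply Lemma 5.2 to the two sets of knots with $e=1$, and let $\tau_i$ be the resulting point. The $l$th nearest knot of $\mu'$ is at distance at least $d_{i,l}/3$ from $\tau_i$. Hence $a_l\ge d_{i,\lceil l/2\rceil}/3$ for all $l$. By (9) and (10), $E_i\le C\log n$. This is a contradiction if $A$ is large, and (a) follows.

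*Matching.* Assume now that $R_j\ge A\log n$ for all $j$, so that $\hat q=q$. We claim that every admissible $\mu'$ with $q$ knots satisfies

$$|\tau_j'-\tau_j|\le d_{j,1}/100\qquad\text{for all }j .\tag{11}$$

We match the knots one at a time. Suppose that some true knots $\tau_j$ have been given distinct partners in $\mu'$, each within $d_{j,1}/100$. Apply Lemma 5.2 with $e=0$ to the unmatched knots of $\mu$ and $\mu'$, and let $\tau_i$ be the resulting point.

If the partner of a matched $\tau_j$ lies in $B(\tau_i,r)$, then $\tau_j\in B(\tau_i,3r)$, because $d_{j,1}\le|\tau_j-\tau_i|$. So the inequality of the lemma also holds at $\tau_i$ for the full sets of knots. Hence the $(l+1)$th nearest knot of $\mu'$ is at distance at least $d_{i,l}/3$ from $\tau_i$.

Let $u$ be the distance from $\tau_i$ to the nearest knot of $\mu'$. Then $a_1\ge\min(u,d_{i,1})$, and $a_{l+1}\ge d_{i,\lceil l/2\rceil}/3$ for $l\ge1$. By (9) and (10),

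$$\min(u,d_{i,1})\le C\sqrt{\log n}\;\delta_i\le CA^{-1/2}d_{i,1}.$$

For large $A$ this gives $u\le d_{i,1}/100$. That nearest knot is not yet a partner, since the partners are at distance at least $0.99\,d_{i,1}$ from $\tau_i$. So the matching extends to $\tau_i$. The completed matching preserves order, which proves (11).

*The second step.* Fix $i$ and let $\mu'$ be the minimizer in Step 2. Both $\mu'$ and $\tilde\mu$ satisfy (11). The true configuration is a competitor in the minimization, so

$$T_{W_i}(\mu')+T_{W_i}(\mu)\le\xi:=2T_{W_i}(\mu)+1 .$$

The window $W_i$ has length at most $h$ and depends only on the first half of the sample. By Lemma 5.1(a), $\mathbb E[\xi^2\mathbb I_{\Omega_n}]\le C$.

Put $d=d_{i,\lceil\nu/2\rceil}$, $t=\tilde\tau_i$ and $b=\tilde d_{i,\lceil\nu/2\rceil}/2$. By (11), $0.49d\le b\le0.51d$, and $\tau_i,\tau_i'$ lie within $0.02d\le b/16$ of $t$.

Let $\mathcal N=\{j\ne i:|\tau_j-\tau_i|<d\}$ and $k=\#\mathcal N$. Then $k\le\lceil\nu/2\rceil-1$, so $2k+1\le\nu$. Again by (11), every knot of $\mu$ or $\mu'$ in $(t-b,t+b)$ has its index in $\mathcal N\cup\{i\}$. Thus (6) applies to $\lambda=\mu-\mu'$ with $\theta\le C\xi n^{-1/2}d^{-\nu-1/2}$. Define

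$$Q(x)=\prod_{j\in\mathcal N}(x-\tau_j)(x-\tau_j').$$

Then $|Q|\le Cd^{2k}$ on $[t-b,t+b]$, and

$$|Q(\tau_i)|\,d^{\nu-1/2-2k}\ge c\,\Pi_i(2\nu-1)^{1/2}.$$

First take $P(x)=(x-\tau_i')Q(x)$. Then $\int_GP\,d\lambda=\gamma_i(\tau_i-\tau_i')Q(\tau_i)$, and (6) gives $|\tau_i-\tau_i'|\le C\xi\delta_i$.

Next take $P=\ell Q$, where $\ell$ is the affine function that interpolates $1/Q$ at $\tau_i$ and $\tau_i'$ (the tangent, if they coincide). Between these two points $|(1/Q)'|\le C/(d_{i,1}|Q(\tau_i)|)$. So on $[t-b,t+b]$,

$$|P|\le\frac{C\,d^{2k+1}}{d_{i,1}|Q(\tau_i)|}.$$

Now $\int_GP\,d\lambda=\gamma_i-\gamma_i'$, and (6) gives $|\gamma_i-\gamma_i'|\le C\xi|\gamma_i|\delta_i/d_{i,1}$. Squaring and taking expectations proves (b). ∎

### 5.3. Proof of Theorem 3.3

Write $[z_0,\dots,z_N]\varphi$ for a divided difference, with repeated points allowed. We use the following standard facts [4]. There is a random variable $\zeta$, with values in the convex hull of the points, such that

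$$[z_0,\dots,z_N]\varphi=\mathbb E\varphi^{(N)}(\zeta)/N!.$$

If the points are not all equal, the density of $\zeta$ is the B-spline $x\mapsto N[z_0,\dots,z_N](\cdot-x)_+^{N-1}$. It is bounded by $N$ divided by the diameter of the points.

**LEMMA 5.3.** *Let $0<b\le h$, and let $z_0,\dots,z_N$ lie in $[t-2b,t+2b]$, with no point listed more than twice. Suppose either that $N=\nu+1$ and the points have diameter at least $b/2$, or that $N\le\nu$ and $b=h$. Then the function $V(x)=[z_0,\dots,z_N](x-\cdot)_+^\nu/\nu!$ can be written as $g+e$, with*
$$[g]_s\le C\sqrt n\,b^{\nu+1/2-N},\qquad\|e\|_2\le C\,b^{\nu+1/2-N}.$$

*Proof of Lemma* 5.3. If $N=\nu+1$, then $V$ is a constant multiple of the density of $\zeta$. So $\|V\|_2\le Cb^{-1/2}$, and we take $g=0$.

If $N\le\nu$, then $V(x)$ is a constant multiple of $\mathbb E(x-\zeta)_+^{\nu-N}$. It vanishes to the left of $t-2h$. To the right of $t+2h$ it equals a polynomial $P$ of degree $\nu-N\le p$. On $[t-2h,t+2h]$ we have $|V|\le Ch^{\nu-N}$ and $|P^{(l)}|\le Ch^{\nu-N-l}$.

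Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $g(x)=\chi((x-t)/h)P(x)$. Then $|g^{(l)}|\le Ch^{\nu-N-l}$ everywhere for $l=p$ and $l=p+1$. Hence

$$[g]_s\le Ch^{\nu-N-s}=C\sqrt n\,h^{\nu+1/2-N}.$$

The remainder $e=V-g$ is supported in $[t-2h,t+2h]$ and is bounded by $Ch^{\nu-N}$. ∎

Under (G), two regression functions $m$ and $m'$ give samples with Kullback–Leibler divergence at most $Cn\|m-m'\|_2^2$. Pinsker's inequality then gives the following criterion. Suppose that

$$S_{\mu'}-S_\mu=g+e,\qquad[g]_s\le L/2,\qquad\|e\|_2\le c\,n^{-1/2}.\tag{12}$$

Then the model $(m_0-g,\mu')$ is confusable with $(m_0,\mu)$, provided that $\mu'$ satisfies (A4).

*Proof of* (a). Form a list that starts with $\tau_i,\tau_i$. Continue with the knots at distance less than $h$ from $\tau_i$, nearest first and each written twice. Stop when the list has $\nu+2$ entries or these knots are exhausted. Call the entries $z_0,\dots,z_N$, and put $b=d_{i,\lceil\nu/2\rceil}$. If $N=\nu+1$, then $b$ is the distance from $\tau_i$ to the last entry. If $N\le\nu$, then $b=h$.

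Expand the divided difference over the listed knots:

$$[z_0,\dots,z_N]\varphi=\sum_j\big(A_j\varphi(\tau_j)+B_j\varphi'(\tau_j)\big).$$

Let $p_j=\prod(\tau_j-z)$, the product being over the entries $z\ne\tau_j$. For a knot listed twice,

$$B_j=\frac1{p_j},\qquad A_j=-B_j\sum_{z\ne\tau_j}\frac1{\tau_j-z}.$$

For a knot listed once, $B_j=0$ and $A_j=1/p_j$. We claim that

$$|B_j|+d_{j,1}|A_j|\le C\,\frac{b^{\nu+1/2-N}}{\Pi_j(2\nu-1)^{1/2}},\qquad|B_i|\ge c\,\frac{b^{\nu+1/2-N}}{\Pi_i(2\nu-1)^{1/2}} .\tag{13}$$

Let $x_1\le x_2\le\cdots$ be the distances from $\tau_j$ to the entries $z\ne\tau_j$. Then $x_l\ge d_{j,\lceil l/2\rceil}$, with equality when $j=i$. We compare $|p_j|=\prod x_l$ with (10) for $k=\nu-1$. There are three cases.

1. If $N\le\nu$, every knot is listed twice and there are $N-1$ distances. The remaining factors in (10) are at most $h$, and they equal $h$ when $j=i$.
2. If $N=\nu+1$ and $\tau_j$ is listed twice, there are $\nu$ distances. The largest is at least $b/2$, so $x_\nu\ge(d_{j,\lceil\nu/2\rceil}\,b/2)^{1/2}$. When $j=i$ we have $x_\nu=b$.
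3. If $\tau_j$ is listed once, then $N=\nu+1$ and there are $\nu+1$ distances. Use $x_1\ge d_{j,1}$, and treat $x_2,\dots,x_{\nu+1}$ as in case 2.

For a knot listed twice we also have $d_{j,1}|A_j|\le C|B_j|$. This proves (13).

Now let the listed knots and their jumps evolve according to

$$\frac{d\gamma_j}{du}=A_j,\qquad\frac{d\tau_j}{du}=\frac{B_j}{\gamma_j},\qquad0\le u\le u_0:=c_0\,n^{-1/2}b^{N-\nu-1/2}.$$

Here $A_j$ and $B_j$ are evaluated at the current positions, and $c_0$ is a small constant. The quantities $b$, $d_{j,l}$, $\delta_j$ and $R_j$ keep their initial values.

As long as each $\tau_j$ has moved by at most $d_{j,1}/100$ and each $\gamma_j$ by at most one per cent, all mutual distances change by at most two per cent. So (13) remains true with other constants. It follows that $\tau_j$ moves by at most $Cc_0\delta_j=Cc_0d_{j,1}R_j^{-1/2}$, and $\gamma_j$ by at most $Cc_0|\gamma_j|R_j^{-1/2}$. Since $R_j\ge1$, a small $c_0$ keeps the solution strictly inside this region up to time $u_0$. Let $\mu'$ be the final configuration. It satisfies (A4).

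The sign of $B_i/\gamma_i$ is constant, so (13) gives $|\tau_i'-\tau_i|\ge cc_0\delta_i$. If $i\in\{1,q\}$ and $d_{i,1}<h$, the other entries all lie on one side of $\tau_i$. Then $A_i$ has constant sign and $|A_i|\ge c|B_i|/d_{i,1}$. This gives the stated bound for $|\gamma_i'-\gamma_i|$.

The flow was chosen so that, for each $x$ and all but finitely many $u$,

$$\frac{\partial}{\partial u}S_{\mu_u}(x)=[z_0(u),\dots,z_N(u)]\,\frac{(x-\cdot)_+^\nu}{\nu!}.$$

Apply Lemma 5.3 at each $u$, with $t$ the initial position of $\tau_i$, and integrate over $[0,u_0]$. We obtain $S_{\mu'}-S_\mu=g+e$ with $[g]_s\le Cc_0$ and $\|e\|_2\le Cc_0n^{-1/2}$. For small $c_0$ this is (12).

*Proof of* (b). We may take the jumps to be positive. Let $k$ be the smaller of $\lceil(\nu+1)/2\rceil$ and the number of other knots at distance less than $h$ from $\tau_i$. Let $y_1,\dots,y_k$ be the $k$ nearest of them, in order. Let $\mu_C$ be the restriction of $\mu$ to $\{\tau_i,y_1,\dots,y_k\}$. Put $N=\min(2k,\nu+1)$ and $b=d_{i,\lceil(\nu+1)/2\rceil}$.

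We replace $\mu_C$ by a quadrature rule $\mu_C'$ with $k$ nodes. Both rules below have positive weights, and their nodes lie in the convex hull of the support of $\mu_C$ [6].

If $N=2k$, take the Gauss rule, which is the zero measure when $k=0$. It is exact up to degree $N-1$. Its nodes are the zeros of the monic polynomial $P$ of degree $k$ that minimizes $\int P^2d\mu_C$. Its error on a monic polynomial of degree $N$ equals this minimum.

If $N=2k-1$, take the Gauss–Radau rule with one node fixed at $y_k$, which is an endpoint of the hull. It too is exact up to degree $N-1$. Its other nodes are the zeros of the monic $P$ of degree $k-1$ that minimizes $\int|x-y_k|P^2d\mu_C$. Its error on a monic polynomial of degree $N$ equals this minimum in absolute value.

In each case $\mu_C-\mu_C'$ is nonzero, is carried by at most $N+1$ points, and annihilates the polynomials of degree less than $N$. It is therefore $\beta$ times the divided difference on $N+1$ distinct points, where $|\beta|$ is the minimum just described. Compare the minimizer with the monic polynomial that vanishes at $y_1,\dots,y_k$, or at $y_1,\dots,y_{k-1}$ in the second case. This gives

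$$|\beta|\le\gamma_i\prod_{l=1}^Nd_{i,\lceil l/2\rceil}.$$

If $N\le\nu$, then $b=h$ and $d_{i,l}=h$ for $l>k$. If $N=\nu+1$, then the points have diameter at least $|y_k-\tau_i|=b$. In both cases Lemma 5.3 applies with $t=\tau_i$, and (10) gives

$$\sqrt n\,|\beta|\,b^{\nu+1/2-N}\le E_i^{1/2}.$$

So the configuration $\mu'=\mu-\mu_C+\mu_C'$ satisfies (12) when $E_i$ is below a small constant. It has $q-1$ knots, all with positive jumps. ∎
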